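\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\fat}{fat}

\title{Minimax Rates for Current-Status Estimation when the\\ Distribution Function Approaches Zero or One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wu and Zhou derived a convergence rate for neural-network likelihood estimation from current-status data, assuming that the conditional distribution function stays away from zero and one. This paper determines the minimax Kullback--Leibler and squared Hellinger risks, up to constants, jointly in the sample size and the width of that margin. With H\"older smoothness $\beta$, $d-1$ covariates and no margin, the risk is $n^{-\beta/(\beta+d-1)}$ for $\beta<d-1$, $\sqrt{\log n/n}$ for $\beta=d-1$, and $n^{-(\beta+1)/(\beta+1+d)}$ for $\beta>d-1$. The threshold for $o_p(n^{-1/4})$ Hellinger error therefore moves from $d/2$ to $d-1$. All three rates are polynomially faster than the optimal rate for general binary regression, because a distribution function is monotone in time. A network sieve with no shape constraint attains them in Hellinger distance, up to logarithmic factors.
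\end{abstract}

\section{Introduction}

In a current-status study, a subject with covariates $X$ is seen once, at a time $Z$. The only record of the event time $Y$ is
\[
B=I(Y<Z).
\]
The target is
\[
g_0(z,x)=P(Y<z\mid X=x),
\]
a function of $d$ variables, namely time and $p=d-1\ge1$ covariates.

\citet{wu} maximize the likelihood over rectified linear unit (ReLU) networks. For $\beta$-H\"older $g_0$ they obtain a squared error of order $(\log^4n/n)^{2\beta/(2\beta+d)}$, and hence an error $o_p(n^{-1/4})$ when $\beta>d/2$. They require a fixed margin between $g_0$ and the values $0$ and $1$. This makes the squared $L_2$, squared Hellinger and Kullback--Leibler losses equivalent. For a distribution function it is a substantial restriction, since it fails when follow-up starts at the time origin, where $g_0(0,x)=0$. Their analysis does not use the monotonicity of $g_0$ in time.

We find the best possible rate in the last two losses for every margin $\epsilon\in[0,1/4]$, which may depend on $n$. For $\epsilon=0$ it is
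\begin{equation}\label{eq:zero}
r_n(0)\asymp
\begin{cases}
n^{-\beta/(\beta+d-1)}, & \beta<d-1,\\
\sqrt{\log n/n}, & \beta=d-1,\\
n^{-(\beta+1)/(\beta+1+d)}, & \beta>d-1.
\end{cases}
\end{equation}
If $d\ge3$ or $\beta>1$, this is polynomially slower than the rate of Wu and Zhou. No choice of estimator can then remove their assumption in these losses.

The closest earlier results concern binary regression without monotonicity. There the minimax rate is $n^{-\beta/(\beta+d)}$ up to logarithms \citep[Example 3]{bilodeau}, and neural networks attain it up to logarithms \citep{bos,yara}. Bos and Schmidt-Hieber also obtain faster rates when small probabilities are rare under the design, an assumption we do not make. Comparison with \eqref{eq:zero} shows that monotonicity in one variable is worth one dimension or one derivative, whichever gives the smaller gain. For current-status data with one covariate, \citet{plancade} found minimax rates in the unweighted $L_2$ loss. No margin is needed for that loss, and our lower bound does not concern it.

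\citet{bilodeau} relate minimax risk to empirical Hellinger entropy, with logarithmic gaps. Our main task is to bound that entropy for smooth, partially monotone functions and to avoid those gaps. The main new step is Lemma~\ref{lem:rises}, which limits how often such a function can increase while remaining small.

Section~\ref{sec:model} defines the model and the network estimator. Section~\ref{sec:minimax} establishes the minimax rate, and Section~\ref{sec:network} gives the rate of the network estimator.

\section{Current-Status Estimation with a Vanishing Margin}
\label{sec:model}

Let $W=(Z,X)$ have an arbitrary distribution $Q$ on $[0,1]^d$, and let $Y$ and $Z$ be independent given $X$. Then $P(B=1\mid W)=g_0(W)$. The data are $n$ independent copies $(B_i,W_i)$ of $(B,W)$.

Fix $\beta,L>0$ and put $k=\lceil\beta\rceil-1$. For $0\le\epsilon\le1/4$, let $\mathcal G(\epsilon)$ consist of the functions $g:[0,1]^d\to[\epsilon,1-\epsilon]$ with the following properties:
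\begin{itemize}
\item $g(z,x)$ is nondecreasing in $z$;
\item the partial derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are H\"older continuous with exponent $\beta-k$ and constant $L$.
\end{itemize}
Every such function extends to a conditional distribution function. The class is convex and is preserved by the reflection $g(z,x)\mapsto1-g(1-z,x)$. Wu and Zhou impose smoothness on a logit transform of $g_0$. Under their fixed margin, this is equivalent to smoothness of $g_0$.

Write
\[
M_n(g)=\frac1n\sum_{i=1}^n\big[B_i\log g(W_i)+(1-B_i)\log\{1-g(W_i)\}\big],
\qquad M(g)=EM_n(g),
\]
and let $\kl(a,b)$ be the Kullback--Leibler divergence between Bernoulli laws with means $a$ and $b$. The two losses are
\begin{align*}
K(g_0,g)&=M(g_0)-M(g)=\int\kl(g_0,g)\,dQ,\\
H^2(g_0,g)&=\int\big\{(\sqrt{g_0}-\sqrt g)^2+(\sqrt{1-g_0}-\sqrt{1-g})^2\big\}\,dQ .
\end{align*}
They satisfy $H^2\le K$.

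For a constant $\kappa$ and a size $V_n$, let $\mathcal H_n$ be the class of ReLU networks of depth at most $\kappa\log n$ and width at most $V_n$, with at most $V_n$ nonzero parameters, each bounded in absolute value by $n^\kappa$. With $\sigma$ the logistic function, define
\begin{equation}\label{eq:mle}
g_h=\frac1n+\Big(1-\frac2n\Big)\sigma(h),
\qquad
\widehat g_n\in\arg\max\{M_n(g):g=g_h,\ h\in\mathcal H_n\}.
\end{equation}
This is the construction of Wu and Zhou, with an explicit network class and clipping level $1/n$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $\beta,d,L$ and, in Section~\ref{sec:network}, on $\kappa$. They never depend on $n$, $\epsilon$ or $Q$. By Taylor's theorem there is $L_0\ge1$ such that, on any cube of side $s$, each $g\in\mathcal G(0)$ is within $L_0s^\beta$ of a polynomial of degree at most $k$ with bounded coefficients. The same holds for each section $g(z,\cdot)$ on cubes in $[0,1]^p$. We write $\mathcal P$ for the polynomials of degree at most $k$ in $x$, and $D=\dim\mathcal P$.

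\section{Minimax Rate}
\label{sec:minimax}

With the convention $1/0=\infty$, put
\[
A_n=(n^{2\beta}\epsilon^d)^{-1/(2\beta+d)},\qquad
\lambda_n=\epsilon^{-1}n^{-(\beta-1)/(2\beta+2)},\qquad
\Lambda_n=\log(2+\min\{n,\lambda_n\}),
\]
and
\[
r_n(\epsilon)=
\begin{cases}
\min\big\{A_n,\ (n^{2\beta}\epsilon^{p-\beta})^{-1/(3\beta+p)},\ n^{-\beta/(\beta+p)}\big\}, & \beta<p,\\[2pt]
\min\big\{A_n,\ \sqrt{\Lambda_n/n}\big\}, & \beta=p,\\[2pt]
\min\big\{A_n,\ n^{-(\beta+1)/(\beta+1+d)}\big\}, & \beta>p.
\end{cases}
\]
For $n\ge3$ we have $1/n\le r_n(\epsilon)\le1$.

\begin{thm}\label{thm:minimax}
There are constants $c,C>0$ such that the following hold for all $n\ge3$ and $0\le\epsilon\le1/4$.
\begin{enumerate}
\item[(a)] If $Q$ is uniform, every estimator $\widehat g$ satisfies
\[
\sup_{g_0\in\mathcal G(\epsilon)}P\{H^2(g_0,\widehat g)\ge c\,r_n(\epsilon)\}\ge\frac18 .
\]
\item[(b)] There is an estimator $\bar g$, not depending on $Q$, such that
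\[
\sup_Q\sup_{g_0\in\mathcal G(\epsilon)}E\,K(g_0,\bar g)\le C\,r_n(\epsilon).
\]
\end{enumerate}
In particular, the minimax risk is of order $r_n(\epsilon)$ for both $K$ and $H^2$.
\end{thm}

Setting $\epsilon=0$ gives \eqref{eq:zero}. For fixed $\epsilon>0$ the rate is $n^{-2\beta/(2\beta+d)}$ if $\beta\ge1$ and $n^{-2\beta/(3\beta+p)}$ if $\beta<1$. Thus, under a fixed margin, the exponent of Wu and Zhou is optimal exactly when $\beta\ge1$.

\medskip
\noindent{\em Proof.} The proof has five steps.

\paragraph{Step 1: the equation for the rate.}
Where $g$ is of size $u^2$, a change of size $t$ in $\sqrt g$ is a change of size $tu$ in $g$. Monotonicity allows about $u/t$ such changes along the time axis, and smoothness allows about $(tu)^{-1/\beta}$ along each axis. This motivates the following definitions, for $0<t\le1$:
\[
T(t,u)=(tu)^{-p/\beta}\min\{u/t,\ (tu)^{-1/\beta}\},
\qquad
\Psi(t)=\sum_{u\in\mathcal D_t}T(t,u).
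\]
Here $\mathcal D_t$ is the set of \emph{levels} $u\in\{1,\frac12,\frac14,\dots\}$ with $u\ge u_0=\max\{t,\sqrt\epsilon\}$. Termwise comparison, and the fact that halving $t$ adds at most one level, give
\begin{equation}\label{eq:regular}
\Psi(t)\ge t^{-p/\beta},\qquad
\Psi(t/2)\lesssim\Psi(t),\qquad
\Psi(\lambda t)\le\lambda^{-p/\beta}\Psi(t)\quad(1\le\lambda\le1/t).
\end{equation}
We claim that
\begin{equation}\label{eq:balance}
\Psi(t)\asymp nt^2\qquad\text{when }t^2=r_n(\epsilon).
\end{equation}

Let $u_*=t^{(\beta-1)/(\beta+1)}$. Then $T(t,u)=t^{-1-p/\beta}u^{1-p/\beta}$ for $u\le u_*$, and $T(t,u)=(tu)^{-d/\beta}$ for $u\ge u_*$. If $\beta\ne p$, the sum consists of at most two geometric series and is comparable to its largest term. Hence
\[
\Psi(t)\asymp
\begin{cases}
T(t,u_0)=\min\{(t\sqrt\epsilon)^{-d/\beta},\ t^{-1-p/\beta}\epsilon^{(\beta-p)/(2\beta)},\ t^{-2p/\beta}\}, & \beta<p,\\
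T(t,\max\{u_*,\sqrt\epsilon\})=\min\{(t\sqrt\epsilon)^{-d/\beta},\ t^{-2d/(\beta+1)}\}, & \beta>p.
\end{cases}
\]
Equating each entry with $nt^2$ gives the corresponding entry of $r_n(\epsilon)$. This proves \eqref{eq:balance} in these cases.

If $\beta=p$, every level $u\le u_*$ contributes $t^{-2}$. So $\Psi(t)\asymp(t\sqrt\epsilon)^{-d/\beta}$ when $u_*^2\le\epsilon$, and $\Psi(t)\asymp t^{-2}\log(2+u_*^2/u_0^2)$ otherwise. Also $A_n=n^{-1/2}\lambda_n^{d/(2\beta+d)}$. By \eqref{eq:regular}, it suffices to check \eqref{eq:balance} at some $t^2\asymp r_n(\epsilon)$. For $\lambda_n\le1$, take $t^2=A_n\le n^{-1/2}$. Then $u_*^2\le\epsilon$, and the claim follows. For $\lambda_n>1$, take $t^2=\sqrt{\Lambda_n/n}$. Then $u_*^2>\epsilon$ and
\[
u_*^2/u_0^2=\min\big\{(n/\Lambda_n)^{1/(\beta+1)},\ \lambda_n\Lambda_n^{(\beta-1)/(2\beta+2)}\big\}.
\]
Therefore $\Psi(t)\asymp t^{-2}\Lambda_n=nt^2$.

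\paragraph{Step 2: the lower bound.}
We use Assouad's method \citep[Chapter 2]{tsybakov}. Let $t^2=r_n(\epsilon)$. There are levels $u_1<\dots<u_J$ in $\mathcal D_t$ such that
\begin{equation}\label{eq:levels}
J\,T(t,u_j)\asymp\Psi(t)\ \text{ for all }j,
\qquad\text{and, if }J>1,\quad u_J\le2^{1-J}u_*\le2^{1-J}.
\end{equation}
Indeed, if $\beta=p$ and there are $J_0\ge1$ levels not exceeding $u_*$, take the smallest $J=\lceil J_0/2\rceil$ of them. In every other case take $J=1$ and the level maximizing $T(t,\cdot)$.

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$, and $\zeta(y)=y$ on $[\frac14,\frac34]$. For a small constant $a>0$, set
\[
b(z)=\epsilon+a\sum_{j=1}^Ju_j^2\,\zeta(Jz-j+1),
\qquad
I_j=\Big[\frac{j-3/4}{J},\frac{j-1/4}{J}\Big].
\]
Cut $I_j$ into $m_j=\lfloor\min\{u_j/t,(tu_j)^{-1/\beta}\}\rfloor$ equal parts, and each covariate axis into $\lfloor(tu_j)^{-1/\beta}\rfloor$ equal parts. This partitions $I_j\times[0,1]^p$ into a family $\mathcal R_j$ of boxes. By \eqref{eq:balance} and \eqref{eq:levels}, there are $N\asymp nt^2$ boxes in all, each of volume $\asymp1/(nt^2)$.

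Fix a smooth nonzero $\psi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$, and let $\psi_R$ be its rescaling to the box $R$. For $\omega\in\{0,1\}^N$ define
\[
g_\omega=b+a^2\sum_{j=1}^Jtu_j\sum_{R\in\mathcal R_j}\omega_R\psi_R .
\]

We check that $g_\omega\in\mathcal G(\epsilon)$ for small $a$. The derivative bounds and H\"older constant of $b$ are $\lesssim aJ^\beta u_J^2\lesssim a$. Next, $Jm_j(tu_j)^{1/\beta}\le1$. This is clear for $J=1$, and for $J>1$ the left side is at most $J(u_j/u_*)^{1+1/\beta}\le J2^{1-J}$. So every side of a box in $\mathcal R_j$ is at least $(tu_j)^{1/\beta}/2$. The bumps have disjoint supports, and their sum therefore has derivative bounds and H\"older constant $\lesssim a^2$. On $I_j$ we have $b'=aJu_j^2$, while the time derivative of the bumps is $\lesssim a^2tu_jJm_j\le a^2Ju_j^2$ in absolute value. Thus $g_\omega$ is nondecreasing in $z$. Finally, since $u_j^2\ge\max\{t^2,\epsilon\}$,
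\[
\epsilon\le g_\omega\le\tfrac12\ \text{ everywhere},
\qquad
\tfrac14au_j^2\le g_\omega\le2u_j^2\ \text{ on }I_j\times[0,1]^p .
\]

Suppose $\omega$ and $\omega'$ differ only at $R$. These bounds and $\kl(y,y')\le(y-y')^2/\{y'(1-y')\}$ give
\[
nK(g_\omega,g_{\omega'})\le8na^3t^2\operatorname{vol}(R)\lesssim a^3,
\qquad
\int_R(\sqrt{g_\omega}-\sqrt{g_{\omega'}})^2\ge\frac{a^4t^2}{8}\int\psi_R^2\gtrsim\frac{a^4}{n}.
\]
Fix $a$ so small that, by Pinsker's inequality, the two sample laws are within $1/2$ in total variation.

Given $\widehat g$, let $\widehat\omega_R$ select whichever of the two possible restrictions of $\sqrt{g_\omega}$ to $R$ is closer to $\sqrt{\widehat g}$ in $L_2(R)$. If $N'$ is the number of boxes with $\widehat\omega_R\ne\omega_R$, then $H^2(g_\omega,\widehat g)\gtrsim N'/n$. Under the uniform prior on $\omega$, each coordinate is wrong with probability at least $1/4$. Since $N'\le N$, it follows that $P(N'\ge N/8)\ge1/8$. As $N/n\asymp r_n(\epsilon)$, part (a) is proved.

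\paragraph{Step 3: increases at a low level.}
We first prove an inequality for increasing chains of polynomials. The function $\varphi$ in its proof is the classical characteristic function of a convex cone \citep[Chapter I]{faraut}. The argument is related to estimates for barrier functions in \citet{nesterov}.

\begin{lem}\label{lem:chain}
If $P_0,\dots,P_N\in\mathcal P$ satisfy $0<P_0\le\dots\le P_N$ on a closed cube $U$, then
\[
\prod_{i=1}^N\max_U\frac{P_i}{P_{i-1}}\le\Big(\max_U\frac{P_N}{P_0}\Big)^D .
\]
\end{lem}

\begin{proof}
Let $\Gamma\subset\mathcal P^*$ be the closed convex cone of linear functionals that are nonnegative on all polynomials nonnegative on $U$. It contains the evaluations $e_x$, $x\in U$. These span $\mathcal P^*$, so $\Gamma$ has nonempty interior. If $P>0$ on $U$ and $\mu\in\Gamma$, then $\mu(P)\ge\|\mu\|\min_UP$, where the norm is dual to the supremum norm. Hence
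\[
\varphi(P)=\int_\Gamma e^{-\mu(P)}\,d\mu
\]
is finite and positive. It is nonincreasing in the pointwise order and homogeneous of degree $-D$.

Fix $x\in U$. A line $\nu$ parallel to $e_x$ either misses $\Gamma$ or meets it in a half-line $\{\mu_\nu+se_x:s\ge0\}$ with $\mu_\nu\in\Gamma$. Integrating first along the lines that meet $\Gamma$ gives
\[
P(x)\varphi(P)=\int e^{-\mu_\nu(P)}\,d\nu ,
\]
for a measure $d\nu$ that does not depend on $P$. So $P\mapsto P(x)\varphi(P)$ is also nonincreasing. As $x$ is arbitrary, $\max_U(P_i/P_{i-1})\le\varphi(P_{i-1})/\varphi(P_i)$. The product of these bounds is $\varphi(P_0)/\varphi(P_N)$, which is at most $\lambda^D$ whenever $P_N\le\lambda P_0$ on $U$.
\end{proof}

Let $0<\delta\le\eta\le1$. Let $s$ be the largest power of $2$ with $L_0s^\beta\le\delta/(64D)$, and let $\mathcal U_\delta$ be the grid of closed cubes of side $s$ in $[0,1]^p$. Then $|\mathcal U_\delta|\asymp\delta^{-p/\beta}$. Given $g\in\mathcal G(0)$ and $U\in\mathcal U_\delta$, call $[z,z']\subset[0,1]$ a \emph{rise} in $U$ if
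\[
g(z,x)+\delta\le g(z',x)\le\eta\qquad\text{for some }x\in U .
\]
Let $N_U$ be the largest number of rises in $U$ with disjoint interiors. A single $x$ can account for at most $\eta/\delta$ of them, but different rises may use different points. The next lemma shows that, on average over cubes, this costs only a constant factor.

\begin{lem}\label{lem:rises}
For every $g\in\mathcal G(0)$, $\ \sum_{U\in\mathcal U_\delta}(N_U+1)\lesssim(\eta/\delta)\,\delta^{-p/\beta}$.
\end{lem}

\begin{proof}
Put $\rho=\delta/\eta$ and, with $\sup\emptyset=0$,
\[
\Theta_U=\sup\Big\{\max_Ug(z,\cdot):\ \min_Ug(z,\cdot)\le\eta\Big\}.
\]
We first show that
\begin{equation}\label{eq:onecube}
N_U\le8D\rho^{-1}\log(1+\Theta_U/\eta).
\end{equation}
Take $N\ge1$ rises with disjoint interiors, in increasing order. Let $z_0$ be the first left endpoint, let $z_1,\dots,z_N$ be the right endpoints, and put $G_i=g(z_i,\cdot)+\eta$. On $U$,
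\[
G_i\ge G_{i-1},\qquad
\max_U(G_i/G_{i-1})\ge1+\rho/2\ge e^{\rho/4},\qquad
G_N/G_0\le1+\Theta_U/\eta .
\]
Let $\theta=\rho/(32D)$. There is $\widetilde P_i\in\mathcal P$ within $\eta\theta/2$ of $G_i$ on $U$, so that $e^{-\theta}\le\widetilde P_i/G_i\le e^\theta$. The polynomials $P_i=e^{2i\theta}\widetilde P_i$ satisfy $P_i/P_{i-1}\ge G_i/G_{i-1}\ge1$. Lemma~\ref{lem:chain} gives
\[
N\rho/4\le D(2N+2)\theta+D\log(1+\Theta_U/\eta).
\]
The first term on the right is at most $N\rho/8$, which proves \eqref{eq:onecube}.

Next we bound the fraction $\pi(\lambda)$ of cubes with $\Theta_U>\lambda\eta$. Call these cubes \emph{tall}. There are none if $\lambda\eta\ge1$, so suppose $2^{\beta+1}\le\lambda<1/\eta$. Let $q\ge2$ be the power of $2$ with $q\le\lambda^{1/(\beta+1)}<2q$. Since $(qs)^\beta\le\lambda\eta<1$, we can group the cubes into larger dyadic cubes $U'$ of side $qs$.

Suppose $U'$ contains a tall cube. Let $z^*$ be the first time at which $\max_{U'}g(z,\cdot)\ge\lambda\eta$. Every tall $U\subset U'$ has a point $x$ with $g(z,x)\le\eta$ for some $z\ge z^*$. By monotonicity, $g(z^*,x)\le\eta$. Thus all the tall cubes in $U'$ meet a sublevel set of the single function $g(z^*,\cdot)$.

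On $U'$, this function is within $L_0(qs)^\beta\le q^\beta\eta\le\lambda\eta/q$ of some $P\in\mathcal P$. Hence $\|P\|:=\max_{U'}|P|\ge\lambda\eta/2$, and each tall cube has a point where $|P|\le2\lambda\eta/q\le4\|P\|/q$. By rescaling and equivalence of norms on $\mathcal P$, the oscillation of $P$ on a small cube is $\lesssim\|P\|/q$. So the tall cubes in $U'$ lie in the set $\{|P|\le C\|P\|/q\}$.

The Remez inequality of \citet{brudnyi} states that, for a nonzero polynomial of degree at most $k+1$ on a convex body in $\mathbb R^p$, the set $\{|P|\le\tau\|P\|\}$ has relative volume at most $4p\,\tau^{1/(k+1)}$. Therefore $\pi(\lambda)\lesssim\lambda^{-1/\{(\beta+1)(k+1)\}}$, and
\[
\frac1{|\mathcal U_\delta|}\sum_U\log(1+\Theta_U/\eta)=\int_0^\infty\frac{\pi(\lambda)}{1+\lambda}\,d\lambda\lesssim1 .
\]
Summing \eqref{eq:onecube} over $U$ finishes the proof.
\end{proof}

\paragraph{Step 4: the entropy of the square roots.}
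A class $\mathcal F$ \emph{$t$-shatters} points $w_1,\dots,w_v$ if there are numbers $s_i$ such that, for every $\omega\in\{-1,1\}^v$, some $f\in\mathcal F$ satisfies $\omega_i\{f(w_i)-s_i\}\ge t$ for all $i$. Let $\fat(\mathcal F,t)$ be the largest such $v$. From now on, $\mathcal F=\{\sqrt g:g\in\mathcal G(\epsilon)\}$.

\begin{lem}\label{lem:fat}
For $0<t\le1$, $\ \fat(\mathcal F,t)\lesssim\Psi(t)$.
\end{lem}

\begin{proof}
Let the points $w_i=(z_i,x_i)$ be $t$-shattered. Then $\sqrt\epsilon\le s_i-t$ and $s_i+t\le1$. Assign $w_i$ to the level $u\in\mathcal D_t$ with $u/2<s_i+t\le u$. It suffices to show that $\lesssim T(t,u)$ points are assigned to $u$. Fix $u$, discard the other points, and put $\eta=u^2$ and $\delta=tu/4$.

The intervals $[(s_i-t)^2,(s_i+t)^2]$ lie in $[0,\eta]$ and have length $4s_it\ge4\delta$. Every vector $y$ in their product equals $(g(w_i))_i$ for some $g\in\mathcal G(\epsilon)$. To see this, pair the sign patterns that differ only in the first coordinate. For each pair, take the convex combination of the two functions $g$ that equals $y_1$ at $w_1$. This preserves the inequalities at the other points, so the operation can be repeated for each coordinate in turn.

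Assign each point to one cube of $\mathcal U_\delta$ containing $x_i$. Within a cube, order the points by time and split them into consecutive blocks of size $D+1$, leaving at most $D$ over. For each block choose coefficients $c_i$ with
\[
\sum_i|c_i|=1,\qquad\sum_ic_iP(x_i)=0\quad\text{for all }P\in\mathcal P .
\]
As $y$ ranges over the product of intervals, $\sum_ic_iy_i$ covers an interval of length at least $4\delta$. The blocks are disjoint, so a single $g\in\mathcal G(\epsilon)$ satisfies $g(w_i)\le\eta$ for all $i$ and $|\sum_ic_ig(w_i)|\ge2\delta$ in every block.

Let $z$ be the earliest time in a block. Taylor approximation gives $|\sum_ic_ig(z,x_i)|\le\delta$. Hence $g(z_i,x_i)-g(z,x_i)\ge\delta$ for some $i$ in the block, and $[z,z_i]$ is a rise. Rises from different blocks of one cube have disjoint interiors. By Lemma~\ref{lem:rises}, the number of points is at most
\[
(D+1)\sum_U(N_U+1)\lesssim(u/t)(tu)^{-p/\beta}.
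\]

For the other bound in $T(t,u)$, partition $[0,1]^d$ into $\lesssim\delta^{-d/\beta}$ cubes on which the Taylor error is at most $\delta$. Suppose one cube contains more than $\binom{k+d}{d}$ points. Then there are coefficients on these points with $\sum|c_i|=1$ that annihilate all polynomials of degree at most $k$ in $w$. This forces $|\sum c_ig(w_i)|\le\delta$ for all $g\in\mathcal G(\epsilon)$, although these sums cover an interval of length $4\delta$. So the number of points is also $\lesssim(tu)^{-d/\beta}$.
\end{proof}

We use the entropy theorem of \citet{mendelson} (their Theorem 1, in its $L_q$ form with $q=8$). There are absolute constants $C$ and $c\in(0,1]$ such that, for any class $\mathcal A$ bounded in absolute value by $A$ and any finitely supported probability measure $\mu$, the covering numbers satisfy
\begin{equation}\label{eq:mv}
\log N\{\tau,\mathcal A,L_8(\mu)\}\le C\,\fat(\mathcal A,c\tau)\log(2A/\tau),\qquad0<\tau<A .
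\end{equation}
\citet{rudelson} showed that the logarithm in such bounds can be removed when the dimension decays regularly. We give a short derivation of the case needed here.

\begin{lem}\label{lem:entropy}
For $0<t\le1$ and every finitely supported probability measure $\mu$, $\ \log N\{t,\mathcal F,L_4(\mu)\}\lesssim\Psi(t)$.
\end{lem}

\begin{proof}
For $j\ge0$ put $t_j=2^jt$, $q_j=8-4/(j+1)$ and $a_j=2^{4(j+1)(j+2)}$, so that $a_j^{q_{j+1}-q_j}=2^{16}$. Let $E_j=\log N\{t_j,\mathcal F,L_{q_j}(\mu)\}$, with arbitrary centers. Then $E_j=0$ once $t_j\ge1$.

Suppose $t_j<1$, and let $f^\circ$ be a center of the cover at stage $j+1$. If $e=f-f^\circ$ satisfies $\|e\|_{q_{j+1}}\le2t_j$, then
\[
\int_{|e|>a_jt_j}|e|^{q_j}\,d\mu\le(2t_j)^{q_{j+1}}(a_jt_j)^{q_j-q_{j+1}}\le(t_j/2)^{q_j}.
\]
So clipping $e$ to $[-a_jt_j,a_jt_j]$ changes it by at most $t_j/2$ in $L_{q_j}(\mu)$. Translation and clipping do not increase $\fat$. Cover the clipped version of $\mathcal F-f^\circ$ at radius $t_j/2$, using \eqref{eq:mv}. Lemma~\ref{lem:fat} and \eqref{eq:regular} then give
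\[
E_j-E_{j+1}\lesssim\Psi(ct_j/2)\log(4a_j)\lesssim(j+2)^2\,2^{-jp/\beta}\,\Psi(t).
\]
Summation over $j$ bounds $E_0$.
\end{proof}

\paragraph{Step 5: the upper bound.}
Suppose $f_1,f_0\ge0$ are within $\Delta$ of $\sqrt g$ and $\sqrt{1-g}$, respectively. We claim that
\begin{equation}\label{eq:kl}
\widetilde g=\frac{f_1^2+t^2}{f_1^2+f_0^2+2t^2}
\qquad\text{satisfies}\qquad
\kl(g,\widetilde g)\le18\,(t^2+\Delta^4/t^2).
\end{equation}
Write $y_1=g$, $y_0=1-g$ and $b_i=f_i^2+t^2$. The inequality $\log y\le y-1$ gives
\[
\kl(g,\widetilde g)=\sum_iy_i\log\frac{y_i}{b_i}+\log(b_0+b_1)\le\sum_i\frac{(y_i-b_i)^2}{b_i}.
\]
Since $|y_i-b_i|\le2f_i\Delta+\Delta^2+t^2$, each term is at most $3(4\Delta^2+\Delta^4/t^2+t^2)\le9(t^2+\Delta^4/t^2)$. This proves \eqref{eq:kl}.

Let $t^2=r_n(\epsilon)$, and let $S$ be a multiset of $n+1$ points in $[0,1]^d$. Apply Lemma~\ref{lem:entropy} with its empirical measure to the functions $\sqrt g$ and, by reflection, to the functions $\sqrt{1-g}$. Replace the centers by their positive parts and combine them as in \eqref{eq:kl}. This gives a finite set $\mathcal N(S)$ of functions from $S$ to $(0,1)$ with
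\begin{equation}\label{eq:net}
\log|\mathcal N(S)|\lesssim\Psi(t),\qquad
\sup_{g\in\mathcal G(\epsilon)}\ \min_{\widetilde g\in\mathcal N(S)}\ \sum_{w\in S}\kl\{g(w),\widetilde g(w)\}\lesssim nt^2 .
\end{equation}
For a measurable choice, order $S$ lexicographically and take the first suitable rational-valued list in a fixed enumeration.

We use the progressive mixture of \citet{yang}, with a prior that is symmetric in the training and test points as in \citet{catoni}. Given $w$, put the uniform prior on $\mathcal N(\{W_1,\dots,W_n,w\})$. Let $\bar g_i(w)$ be the posterior mean of $\widetilde g(w)$ given $B_1,\dots,B_i$, and set
\[
\bar g(w)=\frac1{n+1}\sum_{i=0}^n\bar g_i(w).
\]

Let $(B_{n+1},W_{n+1})$ be a further independent observation, and take $w=W_{n+1}$. Let $\pi_i$ be the mixture's predictive probability that $B_{i+1}=1$, given $B_1,\dots,B_i$. Exchanging observations $i+1$ and $n+1$ leaves the prior unchanged. By convexity of $\kl$ and this symmetry,
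\[
(n+1)\,E\,K(g_0,\bar g)\le\sum_{i=0}^nE\,\kl\{g_0(W_{i+1}),\pi_i\}.
\]
By the chain rule, the right side is the expected divergence between the true conditional law of $(B_1,\dots,B_{n+1})$, given all the $W_i$, and the mixture law. The mixture is at least $1/|\mathcal N(S)|$ times each of its components. So \eqref{eq:net} and \eqref{eq:balance} bound this divergence by $C\{\Psi(t)+nt^2\}\lesssim nt^2$. Part (b) follows, and Theorem~\ref{thm:minimax} is proved. \qed

\section{Convergence Rate of the Network Estimator}
\label{sec:network}

The sieve in \eqref{eq:mle} is not constrained to be monotone. It still benefits from the monotonicity of $g_0$, because Lemma~\ref{lem:rises} reduces the number of pieces needed for approximation.

\begin{thm}\label{thm:network}
Let $\kappa$ be a sufficiently large constant, and put $m=\lfloor n/\log^2n\rfloor$ and $V_n=\lceil\kappa\,m\,r_m(\epsilon)\rceil$. For all sufficiently large $n$ and all $0\le\epsilon\le1/4$,
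\[
\sup_Q\sup_{g_0\in\mathcal G(\epsilon)}E\,H^2(g_0,\widehat g_n)\lesssim r_m(\epsilon)\lesssim r_n(\epsilon)\log^2n .
\]
In particular, for $\epsilon=0$ and $\beta>d-1$, we have $H(g_0,\widehat g_n)=o_p(n^{-1/4})$ uniformly over $Q$ and $\mathcal G(0)$. For $\beta\le d-1$, no estimator has this property.
\end{thm}

\noindent{\em Proof.} Let $t^2=r_m(\epsilon)$. Then $t^2\ge1/n$, and $\Psi(t)\asymp mt^2$ by \eqref{eq:balance}. Since $\Psi(t)\ge t^{-p/\beta}$, we also have $\Psi(t)\gtrsim m^{p/(2\beta+p)}\gtrsim\log n$. We use the following construction for both $g_0$ and the logarithm.

\begin{lem}\label{lem:relu}
Fix $A\ge1$ and $\alpha\in(0,1]$. Let $f$ be a function on a unit cube of dimension at most $d$, with $|f(w)-f(w')|\le n^A\|w-w'\|_1^\alpha$. Let $R_1,\dots,R_V$ be closed boxes in the cube, where $V\le n^A$. Let $P_i$ be polynomials of degree at most $A$, with coefficients bounded by $n^A$, such that $P_i\le f$ on $R_i$. Then some ReLU network $\phi$ satisfies
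\[
\phi\le f+1/n\ \text{ everywhere},\qquad\phi\ge P_i-1/n\ \text{ on }R_i .
\]
It has depth $O(\log n)$ and $O(V+\log n)$ nonzero parameters, each bounded by $n^{O(1)}$. The constants depend only on $A,\alpha,d$.
\end{lem}

\begin{proof}
Let $y_i(w)$ be the $\ell_1$ distance from $w$ to $R_i$, which is a sum of at most $2d$ ReLU units. Comparison with the nearest point of $R_i$ gives $P_i-f\le n^{A'}y_i^\alpha$ for a constant $A'$. Choose $\xi=n^{O(1)}$ with $n^{A'}y^\alpha\le\xi y+1/(2n)$ for all $y\ge0$. Then $\max_i(P_i-\xi y_i)$ is at most $f+1/(2n)$ everywhere and at least $P_i$ on $R_i$.

A monomial of bounded degree can be approximated to any fixed negative power of $n$ by a network with bounded weights, depth $O(\log n)$ and $O(\log n)$ parameters \citep[Proposition 3, iterated]{yarotsky}. Compute each monomial once, carrying the input along. Each $P_i-\xi y_i$ is then obtained to within $1/(2n)$ with $O(1)$ further parameters. A binary tree computes the maximum with $O(V)$ parameters and depth $O(\log n)$.
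\end{proof}

\paragraph{Approximation of $g_0$.}
For each $u\in\mathcal D_t$ we construct $\lesssim T(t,u)$ boxes covering $[0,1]^d$, each with a polynomial $P$ such that
\begin{equation}\label{eq:pieces}
\min\{g_0,u^2\}-3tu\le P\le g_0\qquad\text{on the box}.
\end{equation}
Put $\delta=tu$ and $\eta=u^2$. If $T(t,u)=\delta^{-d/\beta}$, use a grid on which the Taylor error is at most $\delta$, and subtract $\delta$ from each Taylor polynomial.

Otherwise, fix $U\in\mathcal U_\delta$. Starting from $z_0=0$, let $z_i$ be the first time at which $[z_{i-1},z_i]$ is a rise of $g_0$ in $U$. When no such time exists, end the last interval at $1$. This produces at most $N_U+1$ intervals. By continuity and the minimality of $z_i$,
\[
\min\{g_0(z,x),\eta\}-\delta\le g_0(z_{i-1},x)\le g_0(z,x)\qquad\text{on }[z_{i-1},z_i]\times U .
\]
So the Taylor polynomial of $g_0(z_{i-1},\cdot)$, minus $\delta$, satisfies \eqref{eq:pieces}. Lemma~\ref{lem:rises} bounds the number of boxes by $C(u/t)(tu)^{-p/\beta}=C\,T(t,u)$.

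Apply Lemma~\ref{lem:relu} to $f=g_0$ with the $\lesssim\Psi(t)$ boxes from all levels. Clip the output to $[0,1]$ and call the result $\phi_1$. For any $w$, the smallest $u\in\mathcal D_t$ with $u^2\ge g_0(w)$ is at most $2\max\{t,\sqrt{g_0(w)}\}$. Hence $|\phi_1-g_0|\le7t\max\{t,\sqrt{g_0}\}$, which implies
\[
\|\sqrt{\phi_1}-\sqrt{g_0}\|_\infty\le7t .
\]
Reflection gives a network $\phi_0$ with values in $[0,1]$ and $\|\sqrt{\phi_0}-\sqrt{1-g_0}\|_\infty\le7t$.

\paragraph{Approximation of the logit.}
Fix an integer $\nu>2\beta/p$. Partition $[0,1]$ into intervals on which $y+t^2$ varies by a factor of at most $1+t^{2/\nu}$. This takes $\lesssim t^{-2/\nu}\log(2/t)\lesssim\Psi(t)$ intervals. On each, the Taylor polynomial of $\log(y+t^2)$ of degree $\nu-1$ at the left endpoint has error at most $t^2$ and coefficients bounded by $n^{O(1)}$. Subtract $t^2$ from these polynomials and apply Lemma~\ref{lem:relu}. The resulting network $\ell$ satisfies $|\ell(y)-\log(y+t^2)|\le3t^2$ on $[0,1]$.

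For large $\kappa$, the network $h^*=\ell(\phi_1)-\ell(\phi_0)$ belongs to $\mathcal H_n$. It is within $6t^2$ of the logit of the function $\widetilde g$ in \eqref{eq:kl}, taken with $f_i=\sqrt{\phi_i}$. The Bernoulli log-likelihood is $1$-Lipschitz in the logit, and the clipping in \eqref{eq:mle} lowers it by at most $-\log(1-2/n)$. Therefore
\begin{equation}\label{eq:approx}
K(g_0,g_{h^*})\lesssim t^2\qquad\text{for every }Q .
\end{equation}

\paragraph{Estimation error.}
We count networks as in \citet[Lemma 5]{schmidthieber}. There are $n^{O(V_n)}$ choices of architecture and nonzero positions. Changing each parameter by at most $\tau$ changes the output by at most $n^{O(\log n)}\tau$. So $\mathcal H_n$ has a $(1/n)$-net in supremum norm whose cardinality $N$ satisfies $\log N\lesssim V_n\log^2n\lesssim nt^2$.

For any fixed $g$,
\[
E\exp\Big[\frac n2\{M_n(g)-M_n(g_0)\}\Big]=\{1-H^2(g_0,g)/2\}^n\le e^{-nH^2(g_0,g)/2}.
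\]
Jensen's inequality then bounds the maximum over $h$ in the net:
\[
E\max_h\big\{M_n(g_h)-M_n(g_0)+H^2(g_0,g_h)\big\}\le\frac{2\log N}{n}.
\]
Let $g'$ correspond to a net point within $1/n$ of the fitted network. Both $\log g_h$ and $\log(1-g_h)$ are $1$-Lipschitz in $h$. Hence $H^2(g',\widehat g_n)\le K(g',\widehat g_n)\le1/n$ and $M_n(g')\ge M_n(g_{h^*})-1/n$. With \eqref{eq:approx}, this gives
\[
E\,H^2(g_0,g')\le\frac{2\log N}{n}+K(g_0,g_{h^*})+\frac1n\lesssim t^2 .
\]
The triangle inequality yields $E\,H^2(g_0,\widehat g_n)\lesssim r_m(\epsilon)$.

The second inequality of the theorem is immediate if $r_m(\epsilon)\le r_n(\epsilon)$. Otherwise, \eqref{eq:balance} and the monotonicity of $\Psi$ give $m\,r_m(\epsilon)\lesssim n\,r_n(\epsilon)$, which proves it. Finally, by \eqref{eq:zero}, $r_n(0)\log^2n=o(n^{-1/2})$ for $\beta>d-1$. For $\beta\le d-1$ we have $r_n(0)\gtrsim n^{-1/2}$, and Theorem~\ref{thm:minimax}(a) applies. \qed

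\end{document}
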